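\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mC}{\mathcal C}
\newcommand{\mE}{\mathcal E}
\newcommand{\Lp}{L_{\mathrm{par}}}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Rate Loss of the Best Equilibrium of the Degraded Gaussian Broadcast Channel under a Sum Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of normalized equilibria in the Gaussian broadcast channel game is studied for aligned and degraded channels with $K$ receivers, $t$ antennas, dirty paper coding and a \textit{sum power} constraint. A regulator aiming at a point of the capacity region may choose both the \textit{weight vector} and the \textit{encoding order}. Channels are constructed on which every choice leaves some receiver far below its target, and matching upper bounds are proven in the following cases. If equilibria may be time-shared, or if the noise covariances commute, the worst-case loss is a factor $\Theta(\min\{K,\sqrt{\log t}\})$. For a single equilibrium, general degraded covariances and $K\ge t$, it is $\Theta(\log t/\log\log t)$. For fixed $K$, the worst-case loss tends to exactly $K$ as $t\to\infty$.
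\end{abstract}

\section{Introduction}
We study the game in which $K$ selfish receivers of a Gaussian \textbf{broadcast channel} share the power of a transmitter with $t$ antennas, each choosing the covariance of its own signal. \textit{Our aim is to find out how much of the capacity region can be reached by equilibria of this game, when all of its design parameters are chosen as well as possible.} The answer limits what any rule for selecting equilibria can deliver.

The game was introduced by Yerramalli, Jain and Mitra \cite{YJM12}. They showed that a normalized equilibrium (NoE) in the sense of Rosen \cite{Rosen} exists for every positive weight vector. For the aligned and degraded broadcast channel (ADBC), they proved uniqueness on a cone of weights. Their sequel \cite{YJM13} works under a sum power constraint and proposes the weights as a tool for a regulator. It states that every Pareto-optimal rate point is an equilibrium rate point for suitable weights. Our examples show that this cannot hold for multi-antenna channels in general, even up to a constant factor.

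Efficiency loss is well understood in other resource allocation games. For instance, price-anticipating users of a shared resource keep $3/4$ of the optimal total utility \cite{JT}. We compare the \textit{best} equilibrium with the optimum, as in the price of stability \cite{ADK}, and make the comparison for every receiver at once. The obstacle is that a receiver has only one water level for all its spatial modes. Our proofs borrow three ideas: the worst jammer of a vector Gaussian channel waterfills \cite{HN}, an interval can be shared by a moving knife \cite{DS}, and disjoint rectangles can be removed one at a time in a fixed direction \cite{GY}.

For the ADBC with a sum power constraint, our contributions are as follows. (1) We construct parallel channels on which all weights, all encoding orders and all time sharing lose a factor $\Omega(\min\{K,\sqrt{\log t}\})$. For fixed $K$ the factor approaches $K$. (2) We construct channels with non-commuting noise covariances on which every single equilibrium loses a factor $\Omega(\log m/\log\log m)$, where $m=\min\{K,t\}$. (3) We show that the first bound has the right order if time sharing is allowed or the covariances commute, and that the second has the right order if $K\ge t$.

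Section \ref{sec:model} gives the model and two waterfilling lemmas. Section \ref{sec:lower} contains the examples, Section \ref{sec:upper} the upper bounds, and Section \ref{sec:concl} our conclusions.

\section{Signal Model and Preliminaries}
\label{sec:model}

\subsection{Broadcast channel model}
Receiver $k$ of an ADBC observes $\underline y_k=\underline x+\underline n_k\in\mathbb R^t$, where $\underline n_k\sim\mathcal N(0,N_k)$ and $0\prec N_1\preceq\dots\preceq N_K$. Its signal has covariance $Q_k\succeq0$. After scaling the noise, the constraint is $\sum_k\Tr Q_k\le1$.

We describe an encoding order by a \textit{list} of the receivers, which the transmitter encodes from last to first. With dirty paper coding, receiver $k$ sees the interference $Z_k$, the sum of the $Q_j$ listed before it, and obtains
\begin{equation}
v_k=\log|N_k+Z_k+Q_k|-\log|N_k+Z_k|.
\label{e:rate}
\end{equation}
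Logarithms are natural and the factor $1/2$ is dropped throughout. The expression \eqref{e:rate} is nonincreasing in $N_k+Z_k$. By \cite{WSS}, the capacity region $\mC$ consists of the nonnegative vectors dominated by $v(Q)$ for some feasible $Q$ and the list $1,\dots,K$.

\subsection{Normalized equilibria and their loss}
For a given list and weights $r_k>0$, a feasible $Q$ is a NoE if $P=Q$ maximizes $\sum_kr_kv_k(P_k,Q_{-k})$ over all feasible $P$. The Karush-Kuhn-Tucker conditions of this concave problem say that all the power is used and
\begin{equation}
Q_k=(\ell_kI-N_k-Z_k)_+ .
\label{e:wf}
\end{equation}
Here $(\cdot)_+$ is the positive part of a symmetric matrix, and the \textit{water levels} $\ell_k$ are proportional to the $r_k$. These points are also exactly the generalized Nash equilibria of the game.

An equilibrium is therefore specified by a list and a division of the power, with each receiver waterfilling in turn. In our constructions it suffices to spend at most unit power, since the surplus can go to the last receiver in the list without lowering any rate.

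\begin{mydef}
Let $\mE$ be the set of NoE rate vectors over all lists and all weights. The \textbf{loss} of a channel is the infimum of all $\lambda\ge1$ such that every $R\in\mC$ satisfies $R\le\lambda v$ componentwise for some $v\in\mE$. Its supremum over ADBCs with $K$ receivers and $t$ antennas is $L(K,t)$. We write $\Lp(K,t)$ if the $N_k$ must commute (parallel channels), and $\bar L(K,t)$ if $\mE$ is replaced by its convex hull (time sharing).
\end{mydef}

Both $\Lp$ and $\bar L$ are at most $L$. Our lower bounds apply in particular to the fixed order of \cite{YJM12}.

\subsection{Waterfilling in the presence of interference}
Let $N\succ0$ have eigenvalues $\nu_1\le\dots\le\nu_t$. The water level $\ell_N(p)$ at power $p>0$ solves $\sum_i(\ell-\nu_i)_+=p$. It is nondecreasing in $p$ and $N$, and the single-user capacity is $C_N(p)=\int_0^pds/\ell_N(s)$. For $A\succeq0$ we have $\Tr(Y-A)_+\ge\Tr Y_+-\Tr A$, and hence
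\begin{equation}
\ell_{N+A}(p)\le\ell_N(p+\Tr A).
\label{e:jam}
\end{equation}
We call $x=-\log p$ the \textit{depth} of the power $p$. The \textit{profile} of $N$ is
\begin{equation}
d_N(x)=\frac{p}{\ell_N(p)}=\sum_i\Big(1-\frac{\nu_i}{\ell_N(p)}\Big)_+ .
\label{e:profile}
\end{equation}
It is continuous, nonincreasing in $x$ and at most $t$. Moreover $C_N(e^{-x})=\int_x^\infty d_N$. We abbreviate $C_{N_k}$ and $d_{N_k}$ to $C_k$ and $d_k$.

\begin{lemma}
\label{l:slot}
Let $0\prec N'\preceq N+A+B$, where $A,B\succeq0$, $\Tr A\le e^{-b}$ and $B$ has rank at most $\rho$. For $a<b$, waterfilling on $N'$ with power $e^{-a}-e^{-b}$ gives a rate of at least $\int_a^b(d_N(x)-\rho)\,dx$. If $d_N(a)>\rho$, the water level is at most $e^{-a}/(d_N(a)-\rho)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{e:jam}, $\ell_{N'}(s)\le\ell_{N+B}(s+e^{-b})$. So the rate is at least $\int_a^bd_{N+B}$ and the level is at most $e^{-a}/d_{N+B}(a)$. By interlacing, the $i$th smallest eigenvalue of $N+B$ is at most $\nu_{i+\operatorname{rank}B}$. Together with $\ell_{N+B}\ge\ell_N$ and \eqref{e:profile}, this gives $d_{N+B}\ge d_N-\rho$.
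\end{IEEEproof}

The case $B=0$ is the jamming bound of \cite{HN}.

\begin{lemma}
\label{l:facts}
If $C_N(1)\le c$ and $x>0$, then
\[
d_N(x)\le c/x,\qquad \int_x^\infty d_N\le c\,e^{c-x},
\]
and $N$ has at most $c/x$ eigenvalues in $(0,e^{-x}/c]$.
\end{lemma}
\begin{IEEEproof}
The first bound holds because $d_N$ is nonincreasing. The second follows from $C_N(p)\le p/\nu_1$ and $1/\nu_1\le e^c-1\le ce^c$. If $n\ge1$ eigenvalues lie in the given interval, equal power on them shows that $y=c/n$ satisfies $y\ge\log(1+ye^x)$. Thus $ye^x\le e^y-1\le ye^y$, and $y\ge x$.
\end{IEEEproof}

\section{Channels on Which No Equilibrium Meets the Target}
\label{sec:lower}
Both examples have a parameter $\tau\to\infty$. The terms $O(1)$ and $o(1)$ refer to this limit and are uniform over equilibria.

If an example needs fewer than $t$ antennas, we append an identity block to every $N_k$. If it needs fewer than $K$ receivers, we add receivers with target rate zero whose noise is a large constant multiple of $I$. The proofs allow for this padding. By \eqref{e:wf} all covariances remain block diagonal, the extra block adds $O(1)$ to each rate, and the extra receivers enter only through the matrices $Z_k$.

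\subsection{Parallel channels}
In the first example, the optimal scheme superimposes all receivers on every mode. A receiver with a single water level drowns out its successors on most of the modes it uses.

\begin{prop}
\label{p:par}
For $t\ge2$, both $\bar L(K,t)$ and $\Lp(K,t)$ are at least $\frac17\min\{K,\lfloor\sqrt{\log_2t}\rfloor\}$. For fixed $K$, both have limit inferior at least $K$ as $t\to\infty$.
\end{prop}
\begin{IEEEproof}
Take integers $n\le K$, $J\ge1$ and $\gamma\ge2$ with $\gamma^J\le t$. For $s=1,\dots,J$, let \textit{scale} $s$ consist of $\gamma^{J-s}$ coordinates. On each of them, receiver $k\le n$ has noise variance
\[
N_{k,s}=\exp(-\tau\gamma^{s-k}).
\]
These diagonal covariances form an ADBC. Use the list $1,\dots,n$ and give receiver $k$ the power $N_{k+1,s}/(nt)$ on each coordinate of scale $s$, with $N_{n+1,s}$ defined by the same formula. Its interference is then at most its noise, so $\mC$ contains a point with
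\[
R_k=\tau J(1-1/\gamma)\gamma^{J-k}-O(1).
\]
Put $\Phi(R)=\tau^{-1}\sum_{k\le n}\gamma^{k-J}R_k$. At this point, $\Phi=nJ(1-1/\gamma)-o(1)$.

Now take any equilibrium. By \eqref{e:wf}, its covariances are diagonal and constant on each scale. Let $\tau\gamma^{s-k}\varphi_{k,s}$ be the rate of receiver $k$ on one coordinate of scale $s$. Then $\varphi_{k,s}\le1+o(1)$ and $\Phi(v)=\sum_{k,s}\varphi_{k,s}+o(1)$.

Let $s_k$ be the least $s$ with $N_{k,s}<\ell_k$, or $\infty$ if there is none. We have $\varphi_{k,s}=0$ for $s<s_k$. The pairs with $s_k\le s<s_k+2n$ contribute at most $2n^2+o(1)$.

For the remaining pairs, fix $s$ and let $k$ be the first listed receiver with $s\ge s_k+2n$. Every receiver $j\le n$ listed after $k$ sees, on scale $s$, interference at least
\[
\ell_k-N_{k,s}\ge N_{k,s-2n}-N_{k,s}\ge\tfrac12N_{k,s-2n}
\]
for large $\tau$. Hence $\varphi_{j,s}\le\gamma^{j-k-2n}+o(1)\le\gamma^{-n}+o(1)$. Summing,
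\[
\Phi(v)\le2n^2+J(1+n\gamma^{-n})+o(1).
\]
Since $\Phi$ is linear, this also holds on the convex hull of $\mE$. Both losses are therefore at least
\[
\frac{nJ(1-1/\gamma)}{2n^2+J(1+n\gamma^{-n})}.
\]
For $\gamma=2$ and $J=n^2$ this is at least $n/7$. For $n=K$ and $J=\gamma\to\infty$ it tends to $K$.
\end{IEEEproof}

\subsection{Non-commuting noise covariances}
In the second example, many weak receivers have almost the same best direction. The small differences between their beams create interference of high rank for one strong receiver.

\begin{prop}
\label{p:leak}
Let $n=\min\{K,t\}-1\ge2$ and $H=\sum_{i=1}^n1/i$. Then $L(K,t)\ge H/(7+2\log H)$.
\end{prop}
\begin{IEEEproof}
Number the receivers $0,\dots,n$ and the basis vectors $e_0,\dots,e_n$. Put $\epsilon_i=e^{-\tau/i}$, $D_i=\diag(\epsilon_i,1,\dots,1)$ and
\begin{align*}
N_0&=\diag(\epsilon_1^H,\epsilon_1^H,\epsilon_2^H,\dots,\epsilon_n^H),\\
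N_i&=iD_i+\epsilon_i(e_0e_i^T+e_ie_0^T),\qquad1\le i\le n.
\end{align*}
The matrix $N_i$ lies between $(i\pm\sqrt{\epsilon_i})D_i$. So for large $\tau$ the channel is degraded and $N_i\succeq D_i/2$. The list $0,\dots,n$ with $Q_0=(I-e_0e_0^T)/(2n)$ and $Q_i=\epsilon_{i+1}e_0e_0^T/(2n)$ achieves
\[
R_0=\tau H^2-O(1),\qquad R_i=\frac{\tau}{i(i+1)}-O(1).
\]
Fix $\lambda>L(K,t)$, and for each large $\tau$ take an equilibrium with $v\ge R/\lambda$. The levels $\ell_0,\dots,\ell_n$ are $O(1)$. Write $\min\{\ell_0,1\}=e^{-\tau x}$. Since $v_0>0$, we have $0\le x\le H$. Let $F$ be the set of $i\in\{1,\dots,n\}$ listed after receiver $0$.

\textit{Receivers in $F$.} Replacing their noise by $N_1$ can only raise their rates. The resulting terms are part of a telescoping sum of nonnegative terms, so
\[
\sum_{i\in F}v_i\le O(1)-\log|N_1+Z_0+Q_0|.
\]
The last matrix dominates both $\ell_0I$ and $D_1/2$. So its least eigenvalue is at least $e^{-\tau x}$ and the others are at least $1/2$. Consequently
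\begin{equation}
\sum_{i\in F}i^{-2}\le2\lambda x+o(1).
\label{e:F}
\end{equation}

\textit{Receivers $i\ge1$ outside $F$.} Let $w$ be a unit eigenvector for the least eigenvalue $\eta$ of $N_i+Z_i$. Since $t\log(\ell_i/\eta)\ge v_i\to\infty$, we have $\eta\to0$. Also the power $q=\ell_i-\eta$ placed on $w$ eventually satisfies $q\ge\eta\ge\epsilon_i/2$. From $w^TD_iw\le2\eta$ we get $|w_0|\ge1/2$.

Take $z$ in the span of $e_1,\dots,e_n$ and put $\zeta=(z^TZ_0z)^{1/2}$. As $Z_0\succeq Z_i+qww^T$ and $Z_i\preceq I$, we have $|z^Tw|\le\zeta/\sqrt q$ and $|z^TZ_iw|\le\zeta$. Multiplying the eigenvalue equation by $z^T$ gives
\[
\epsilon_iz_iw_0=(\eta-i)z^Tw-z^TZ_iw .
\]
Hence $\epsilon_i^3z_i^2=O(\zeta^2)$. Summing over $i$, we find $c>0$, independent of $\tau$, with
\[
z^TZ_0z\ge c\sum_{i\notin F}\epsilon_i^3z_i^2 .
\]

\textit{Receiver $0$.} Up to a constant factor, the submatrix of $N_0+Z_0$ on $e_1,\dots,e_n$ dominates the diagonal matrix with entries $\epsilon_i^H$ for $i\in F$ and $\epsilon_i^3$ otherwise. Interlacing bounds $n$ eigenvalues of $N_0+Z_0$ from below, and the least one is at least $\epsilon_1^H$. Therefore
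\begin{equation}
\frac{H^2}{\lambda}\le H+3H+\sum_{i\in F}\Big(\frac Hi-x\Big)_++o(1).
\label{e:zero}
\end{equation}

Pass to a sequence of $\tau$ along which $F$ is fixed and $x$ converges, so that the $o(1)$ terms disappear. We bound $\sum1/i$ over the $i\in F$ with $ix<H$. If $x=0$, then $F$ is empty by \eqref{e:F}. Otherwise the terms with $i\le1/(2\lambda x)$ add up to at most $1$, again by \eqref{e:F}. The other terms add up to at most $1+\log(2\lambda H)$. Thus \eqref{e:zero} gives
\[
H/\lambda\le6+\log(2\lambda H).
\]
Either $\lambda\ge H$, or the right side is at most $7+2\log H$.
\end{IEEEproof}

\section{Existence of Equilibria with Small Loss}
\label{sec:upper}

\subsection{A bound in the number of receivers}
\begin{prop}
\label{p:K}
$L(K,t)\le K$.
\end{prop}
\begin{IEEEproof}
Let receiver $k$ value sets of depths by the probability measure $d_k(x)\,dx/C_k(1)$ on $[0,\infty)$. As in \cite{DS}, move a knife from $\infty$ towards $0$. As soon as some unserved receiver values the part swept since the last cut at $1/K$, give it that part. Each cut costs every unserved receiver at most $1/K$, so all are served.

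List the receivers in the order served, and give the owner of $[a,b]$ the power $e^{-a}-e^{-b}$. Its predecessors use the power $e^{-b}$ in total. Lemma \ref{l:slot} with $B=0$ gives $v_k\ge C_k(1)/K$, while $R_k\le C_k(1)$ on $\mC$.
\end{IEEEproof}

\subsection{Shallow and deep receivers}
Let $M=\max\{M_0,\lceil\log_2t\rceil\}$ for a large absolute constant $M_0$. Inequalities valid for all large $M$ are used without comment, and implied constants are now absolute. Put $U=\sqrt M$ and $p_0=1/M$.

Fix a target $R\in\mC$. We may assume that $R=v(Q^*)$ for the list $1,\dots,K$, and discard receivers with $R_k=0$. Write $T_k=\sum_{j\ge k}R_j$. We first dispose of the receivers that can be served with a small rate per mode.

\begin{lemma}
\label{l:shallow}
The receivers can be divided into \textbf{deep} and \textbf{shallow} ones with the following properties.

(a) Every deep receiver satisfies $T_k\le6C_k(p_0)$ and $C_k(p_0e^{-U})\ge\frac34C_k(p_0)$.

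(b) If the deep receivers use total power at most $p_0$, the shallow ones can be listed after them and given total power at most $1/2$, so that each obtains $v_k\ge R_k/(1536U)$.
\end{lemma}
\begin{IEEEproof}
For $h\in\mathbb Z$, let \textit{tier} $h$ consist of the $k$ with $2^{h-1}<T_k\le2^h$. Its targets add up to at most $2^h$. We claim that there are powers $P_h$ with $\sum_hP_h\le1$ and
\begin{equation}
C_k(P_h)\ge2^{h-2}\quad\text{for all $k$ in tier $h$.}
\label{e:tier}
\end{equation}

Let $S(\sigma)$ move from $0$ to $\sum_jQ_j^*$ as $\sigma$ decreases from $T_1$ to $0$. On $[T_{j+1},T_j]$ it moves in the direction $Q^*_j$, so that $\log|N_j+S(\sigma)|$ grows at unit speed. By degradedness, $\log|N_k+S(\sigma)|$ grows at least at unit speed once $\sigma\le T_k$. For a nonempty tier $h$, the covariance $S(2^{h-2})-S(2^{h-1})$ therefore gives each member a rate of at least $2^{h-2}$, even against the interference $S(2^{h-1})$. Its trace serves as $P_h$.

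Put
\[
n_h=\frac{2^h}{32U},\qquad\theta_h=\frac{P_h+p_0\min\{1,n_h\}}{n_h}.
\]
Call a receiver of tier $h$ shallow if $N_k$ has at least $\lceil n_h\rceil$ eigenvalues in $(0,\theta_h]$, and deep otherwise.

(a) A deep receiver has $n_h>1$, since otherwise $C_k(P_h)\le P_h/\theta_h\le n_h$, contrary to \eqref{e:tier}. For $p\le P_h+p_0$ its water level is at least $p/n_h$. Indeed, a lower level would activate fewer than $n_h$ modes and use less power than $p$. Hence
\[
C_k(P_h+p_0)-C_k(p_0e^{-U})\le2Un_h=2^{h-4}.
\]
By \eqref{e:tier}, $C_k(p_0e^{-U})\ge\frac34C_k(P_h+p_0)\ge\frac3{16}T_k$. This implies both claims.

(b) List the shallow receivers by increasing $k$, hence by decreasing $h$. If a shallow $j$ precedes $k$, then
\[
N_k+Z_k\succeq N_j+Z_j+Q_j\succeq\ell_jI,
\]
so $Q_k\preceq(\ell_k-\ell_j)_+I$. By telescoping, any initial part of this list has total covariance at most $I$ times its largest water level.

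Consider only tiers with a shallow member. Define $w_h=\frac43(2\theta_h+w_{h'})$, where $h'$ is the preceding tier and $w_{h'}=0$ if there is none. Give a shallow receiver of tier $h$ the power $n_hw_hR_k/(48\cdot2^h)$. By induction and \eqref{e:jam}, its level is at most
\[
w_{h'}+\theta_h+\frac{p_0+n_hw_h/48}{\lceil n_h\rceil}\le w_{h'}+2\theta_h+\frac{w_h}4=w_h.
\]
Its rate is at least its power divided by $w_h$, which is $R_k/(1536U)$.

These tiers have $n_h\le t$, so $\sum_hn_h\theta_h\le1+p_0(M+2)\le3$. Also $n_hw_h\le\frac83n_h\theta_h+\frac23n_{h'}w_{h'}$. Summing gives $\sum_hn_hw_h\le24$, so the power used is at most $1/2$.
\end{IEEEproof}

From now on we consider only deep receivers. We divide their noise by $p_0$, so that they again have unit power to share. Let \textit{class} $g$ consist of those with $2^{g-1}<C_k(1)\le2^g$. By Lemma \ref{l:shallow}(a), the targets of a class add up to at most $6\cdot2^g$.

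Let $f_g$ be $2^{-g}$ times the profile of the noisiest member of class $g$. We call an integral of $f_g$ a \textit{mass}. Lemmas \ref{l:facts} and \ref{l:shallow} give
\begin{equation}
\begin{gathered}
f_g(x)\le\min\{1/x,\,2^{M-g}\},\\
\int_x^\infty f_g\le\exp(2^g-x),\qquad\int_U^\infty f_g\ge\frac38 .
\end{gathered}
\label{e:f}
\end{equation}
In particular $2^g\ge U-1$.

\subsection{Sharing the depth axis}
Proposition \ref{p:K} gave each depth to one receiver. Classes that are far apart can reuse a depth, because the lower class causes interference of nearly low rank. Fix $2\le\Gamma\le2^{\sqrt M}$ and $\kappa\ge1$. Put $\delta=3\log M$,
\[
W_0=\lceil3\log_2M\rceil,\qquad W=\lceil\log_2(32M^2\kappa\Gamma)\rceil.
\]

\begin{mydef}
A \textbf{packet} is a set of receivers from one class $g$, together with an interval $[a,b]$ such that $a\ge U/3$, $b-a\ge2\delta$ and $\int_a^bf_g\ge M^{-2}$. A \textbf{plan} is a family of packets with disjoint sets of receivers and at most $M$ packets per class. Each packet lies in a \textbf{zone}. The zones are intervals with disjoint interiors, of two kinds.
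\begin{itemize}
\item A \textbf{thin} zone has ratio of endpoints at most $1.1$. Each of its packets occupies the whole zone, and their classes differ pairwise by at least $W_0$.
\item A \textbf{wide} zone lies in $[M^2,\infty)$ and has ratio of endpoints at most $\Gamma$. Its packets have distinct classes and at most $\kappa$ members each. If two of these classes differ by less than $W$, their intervals have disjoint interiors.
\end{itemize}
\end{mydef}

\begin{lemma}
\label{l:plan}
For any plan, there are a list and powers of sum at most $1$ under which each packet of class $g$ and mass $\mu$ obtains at least the rate $2^g\mu/8$, divided among its members in any prescribed proportions. If the $N_k$ commute, this holds with $\kappa=1$ in the definition of $W$ and no limit on the number of members.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: the list.} List the zones from deep to shallow, and the packets of a thin zone by increasing class. In a wide zone we arrange that
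\begin{equation}
u\text{ before }u'\ \Longrightarrow\ a_u\ge b_{u'}\ \text{ or }\ g_u\le g_{u'}-W.
\label{e:order}
\end{equation}
This is a form of the rectangle ordering in \cite{GY}. By induction it suffices to find a packet that can go first.

Call a packet \textit{exposed} if it lies deeper than every other packet of the zone whose class differs from its own by less than $W$. A packet with largest $b$ is exposed. Let $u$ be the exposed packet of least class. If $u$ cannot go first, some $u'$ has $g_{u'}\le g_u-W$ and $b_{u'}>a_u$. Choose one with largest $b_{u'}$. It is not exposed, so some $u''$ has $g_{u''}<g_{u'}+W\le g_u$ and $a_{u''}\ge b_{u'}$. If $g_{u''}>g_u-W$, then $u$ is not exposed. Otherwise $b_{u'}$ was not largest. So $u$ can go first.

\textit{Step 2: the powers.} By \eqref{e:f}, a packet satisfies $M^{-2}\le\Gamma a2^{M-g}$ and $M^{-2}\le\exp(2^g-a)$. Hence $2^{g-2M}\le a\le2^{g+1}$. So at most $3M^2$ packets have their left endpoint in a given unit interval, and
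\begin{equation}
\sum_{u:\,a_u\ge x}e^{-a_u}\le5M^2e^{-x}.
\label{e:count}
\end{equation}

Since $f_g$ is nonincreasing, $[a,b-\delta]$ has mass at least $\mu/2$. Remove the part where $f_g<\phi:=1/(4M^2b)$. This leaves an interval $[a,b']$ of mass at least $\mu/4$. Cut it into subintervals whose masses have the prescribed proportions. List the members from deep to shallow, and give the owner of $[a'',b'']$ the power $e^{-a''}-e^{-b''}$. The packet uses power at most $e^{-a}$. The total is at most $1$, by \eqref{e:count} with $x=U/3$.

\textit{Step 3: the inductive claim.} We show that the packets listed before a given packet have total covariance at most $A+B$, where $A,B\succeq0$,
\begin{equation}
\Tr A\le e^{-b'},\qquad\operatorname{rank}B\le2^g\phi/2.
\label{e:claim}
\end{equation}

We first record what \eqref{e:claim} implies. After adding earlier members of the same packet to $A$, the owner of $[a'',b'']$ can apply Lemma \ref{l:slot}, with $N$ the largest noise in its class. Its rate is at least $2^{g-1}\int_{a''}^{b''}f_g$, as the lemma requires. Its level satisfies
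\[
\ell_k\le8M^2b\,e^{-a}2^{-g}\le e^{-0.9a}2^{-g}.
\]
Here we used $b\le1.1a$ and $a\ge U/3$ in a thin zone, and $b\le\Gamma a$ and $a\ge M^2$ in a wide one.

Let $N^*$ be the smallest noise in the class, and let $\Pi$ project onto its eigenvectors with eigenvalue at most $e^{-a/2}2^{-g}$. By Lemma \ref{l:facts} and $N_k+Z_k\succeq N^*$,
\[
\operatorname{rank}Q_k\le\operatorname{rank}\Pi\le2^{g+1}/a.
\]
So in a wide zone the total covariance $Q$ of the packet has rank at most $\kappa2^{g+1}/a$. If the $N_k$ commute, all matrices are diagonal in one basis. Then the range of $Q$ lies in that of $\Pi$, and the factor $\kappa$ is not needed.

For thin zones we use $\Tr(N^*Q_k)\le\ell_k\Tr Q_k$, which follows from \eqref{e:wf}. With $\Pi'=I-\Pi$ it gives the second of the relations
\begin{equation}
Q\preceq2\Pi Q\Pi+2\Pi'Q\Pi',\quad\Tr(\Pi'Q\Pi')\le e^{-1.4a}.
\label{e:split}
\end{equation}
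The first holds for every $Q\succeq0$.

\textit{Step 4: the induction.} Consider a packet with parameters $g,a,b$, and assume \eqref{e:claim} for its predecessors. Put those with $a_u\ge b$ into $A$. By \eqref{e:count} they contribute trace at most $5M^2e^{-b}$. All other predecessors lie in the same zone.

If the zone is wide, put them into $B$. By \eqref{e:order} they have distinct classes $g_u\le g-W$, and $a_u\ge b/\Gamma$. Their total rank is at most $4\kappa\Gamma2^{g-W}/b\le2^g\phi/2$.

If the zone is thin, apply \eqref{e:split} to each. The first terms go into $B$ and have total rank at most $4\cdot2^{g-W_0}/a\le2^g\phi/2$. The second terms go into $A$ and have total trace at most $6M^2e^{-1.4a}\le e^{-b}$.

In both cases $\Tr A\le M^3e^{-b}\le e^{-b'}$.
\end{IEEEproof}

\subsection{Bounds in the number of antennas}
\begin{prop}
\label{p:upper}
Both $\bar L(K,t)$ and $\Lp(K,t)$ are $O(\sqrt M)$, and
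\[
L(K,t)=O\big(\min\{\sqrt M+\log K,\ M/\log M\}\big).
\]
\end{prop}
\begin{IEEEproof}
By Lemma \ref{l:shallow}, it remains to serve the deep receivers. By Lemma \ref{l:plan}, a packet of mass $\mu$ can give each of its members the rate $\mu R_k/48$.

\textit{The zones.} Put $X_j=M^2\Gamma^j$ for $j\ge0$. The wide zones are $[X_j,X_{j+1}/1.1]$. Let $X$ range over the $X_j$ and the numbers $2^{-i}M^2>U/2$ with $i\ge1$. Cut each $[X/1.1,X]$ into $W_0$ equal thin zones, and let class $g$ use only the one numbered $g\bmod W_0$. This zone has length at least $2\delta$ and mass at least
\begin{equation}
Xf_g(X)/(11W_0).
\label{e:thin}
\end{equation}

Suppose that a class has mass at least $1/8$ on $[U,M^2]$. At most $2\log_2M$ of the intervals $[X,2X]$ cover this range, so some $X$ has $Xf_g(X)\ge1/(16\log_2M)$. By \eqref{e:thin}, the whole class can form one thin packet of mass at least $M^{-1/2}$, which is enough.

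By \eqref{e:f}, each remaining class has mass at least $1/8$ on $[M^2,\infty)\cap[2^{g-M-5},2^{g+1}]$. Let $J_g$ be the set of $j$ for which $[X_j,X_{j+1}]$ meets this set. Then $|J_g|\le\beta:=\lceil2M/\log_2\Gamma\rceil$. Since $f_g$ is nonincreasing, the wide zones with $j\in J_g$ have total mass at least $1/16$.

\textit{One wide packet per remaining class.} Put
\[
\mu=\frac1{16(2W+\beta)}.
\]
From its wide zones, each class cuts $2W$ candidate intervals of mass $\mu$ with disjoint interiors. This is possible because less than $\mu$ is wasted per zone. In all cases below $W+\beta=O(M)$. So $\mu\ge M^{-2}$, and by \eqref{e:f} each candidate has length at least $\mu M^2\ge2\delta$.

Among the candidates of unserved classes, repeatedly assign one with largest left endpoint $a$ to its class. Then delete the candidates that overlap it and belong to unserved classes at distance less than $W$. A deleted $[a',b']$ has $a'\le a<b'$, so each such class loses at most one candidate. No class loses more than $2W-2$ in total. Thus all classes are served, and the intervals meet the conditions of a plan.

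\textit{Choice of parameters.} First take $\Gamma=2^{\sqrt M}$, so that $1/\mu=O(\sqrt M+\log\kappa)$.

If the $N_k$ commute, take $\kappa=1$ and put the whole class into its packet. This bounds $\Lp$.

With time sharing, take $\kappa=1$ and let the packet consist of one member, drawn with probability proportional to $R_k$. Its average rate is at least $\mu R_k/48$. This bounds $\bar L$.

If $K\le2^M$, take $\kappa=K$ and put the whole class into its packet. This gives $L=O(\sqrt M+\log K)$. For larger $K$, this bound follows from the next one.

Finally take $\Gamma=M^{1/4}$ and $\kappa=6M$, so that $1/\mu=O(M/\log M)$. The members with $R_k\ge2^g/M$ number at most $\kappa$ and form the wide packet. The others are spread over the thin zones of class $g$ at the depths $X_j$, $j\in J_g$. Monotonicity gives $\sum_{j\in J_g}X_jf_g(X_j)\ge1/(8\Gamma)$. By \eqref{e:thin}, these zones have total mass at least $2M^{-1/2}$. At least $M^{-1/2}$ remains after dropping those of mass below $M^{-2}$.

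With $\lambda=56\sqrt M$, Lemma \ref{l:plan} lets these zones carry a total rate of at least $7\cdot2^g/\lambda$. Place each demand $R_k/\lambda$ in any zone where it still fits. If one did not fit, the unused room would be less than $\beta2^g/(M\lambda)\le2^g/\lambda$. This is impossible, as the demands add up to at most $6\cdot2^g/\lambda$. The class uses at most $\beta+1\le M$ packets, so we have a plan, and $L=O(M/\log M)$.
\end{IEEEproof}

\subsection{Discussion}
Propositions \ref{p:par}--\ref{p:upper} combine as follows.

\begin{prop}
For the ADBC under a sum power constraint, the following hold with absolute implied constants.

(a) For all $K\ge1$ and $t\ge2$, both $\bar L(K,t)$ and $\Lp(K,t)$ are $\Theta(\min\{K,\sqrt{\log t}\})$. The same holds for $L(K,t)$ if $\log K\le\sqrt{\log t}$.

(b) For $K\ge t\ge3$, $L(K,t)=\Theta(\log t/\log\log t)$.

(c) For fixed $K$, all three losses tend to $K$ as $t\to\infty$.
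\end{prop}

By (c), with enough antennas, the best equilibrium has no better worst-case guarantee than giving each receiver a fraction $1/K$ of the time. By (a) and (b), parallel channels are not the worst case for a single equilibrium, and time sharing removes the difference.

One range is not settled. For $e^{\sqrt{\log t}}<K<t$, our bounds on $L(K,t)$ can differ by a factor $O(\log\log K)$. The examples use very high signal-to-noise ratios, and the constants have not been optimized. We have not treated the joint covariance constraint of \cite{YJM12}, under which the price of power is a matrix.

\section{Conclusions}
\label{sec:concl}
We measured how closely the normalized equilibria of the aligned and degraded broadcast channel game can approach the capacity region under a sum power constraint. No choice of weights, encoding orders or time sharing guarantees a constant fraction of every achievable rate vector. With time sharing, the best guarantee is a fraction of order $1/\min\{K,\sqrt{\log t}\}$. For a single equilibrium and $K\ge t$, it is of order $\log\log t/\log t$.

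\end{document}
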